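# Learning Divide-and-Conquer Prolog Programs with Unknown Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A divide-and-conquer program splits its input, solves the parts and combines the answers. We study the learning of such programs when the split is unknown, for programs that split a list by position and combine answers by a finite table. There is a fixed table with seven values for which PAC-learning *one* unknown split into almost equal halves is equivalent to PAC-learning all Boolean formulas with membership queries. This holds even though the learner is given every other clause and may ask for the output on any input. Hence no polynomial-time learner exists if factoring Blum integers is hard. Without any assumption, an exact learner whose hypotheses are programs of this kind needs 2^(N^Ω(1)) queries, or a hypothesis of that size, on lists of length N. The same method gives both kinds of lower bound for constant-width ordered binary decision diagrams with unknown variable order. We also give polynomial-time query algorithms for two cases: when the recursion stays within a known polynomial family of position sets, and when the number of values is fixed and one item is neutral.

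## 1. Introduction

A recursive program is difficult to learn because an example shows the result of a computation but not the recursive calls behind it. Cohen [10, 11] located a boundary of polynomial learnability for recursive function-free clauses and showed that cryptographic hardness sets in very early.

Many positive results therefore recover the recursive calls from other examples. Krishna Rao [15] does so for *one-recursive* programs. Their calls are made on the immediate subterms of the input, so the values of the local variables can be looked up in the sample. Mayer, Hamza and Kunčak [16] find consistent tree-to-string programs in polynomial time from samples closed under subtrees, and prove the problem NP-complete without that closure. With queries, finite-state recursion along a list or a given tree can be learned even when the intermediate values are hidden [1, 18].

In these results the data type tells the learner how the input is divided. Programmers often divide it in other ways, by cutting a list in the middle or by dealing it into two piles. Krishna Rao ends [15] by proposing an extension to programs with their own splitting procedure, and gives splitting into almost equal halves as the example. We ask whether such a procedure can be learned. For splitting by position and combining by a finite table, we prove the following.

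1. Learning one unknown balanced split, with queries and with the rest of the program known, is equivalent to learning Boolean formulas with membership queries (Theorem 1). The hypotheses may be arbitrary circuits.
2. If the hypotheses are programs of the same kind, or more generally decomposable circuits, there is an unconditional lower bound of 2^(N^Ω(1)) (Theorem 2). It also bounds the number of mind changes under the criterion used in [15].
3. Unknown mixtures of cutting and dealing are learnable in polynomial time with queries (Theorem 4). So are arbitrary splits, if the number of values is fixed and some item is neutral (Theorem 5).

The method also applies to ordered binary decision diagrams (OBDDs). Gavaldà and Guijarro [13] learn these in polynomial time from membership and equivalence queries when the variable order is given. For an unknown order, the negative results known to us concern finding a diagram of minimum or nearly minimum size [13, 19]. They do not exclude a learner with larger hypotheses or another representation, and as far as we know that question was open even for general read-once branching programs. Theorem 3 gives a cryptographic lower bound at width 11 for arbitrary hypotheses, and an unconditional one at width 3 for decomposable hypotheses. In contrast, read-once *formulas* are learnable with these queries [3].

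Two earlier ideas are closest to ours. Kearns, Li, Pitt and Valiant [14] make a formula read-once by giving each occurrence of a variable its own copy. Queries defeat this reduction, because the learner can give the copies different values. Angluin and Kharitonov [4] let the target check that the copies agree, which requires reading them again. Our targets never make the full check. They check that certain groups of copies are constant, and the grouping is random and leaves no trace in the examples. To pass with inconsistent copies, the learner must guess it.

## 2. Preliminaries

We use the terminology of [15]. In particular, p(s; t) is an atom with input s and output t. We write [n] for {1, …, n}. A *value query* returns the output of the target on a chosen input. For a Boolean function this is a membership query.

**Definition 1** A class is *PAC-learnable with queries* if some algorithm does the following for every target and every distribution on inputs. It receives ε, δ, a bound on the size of the target, random input-output examples and access to value queries. In time polynomial in the input length, the size bound, 1/ε and 1/δ, it outputs a circuit whose error is at most ε with probability at least 1 − δ.

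**Definition 2** An *exact learner* asks value queries and equivalence queries. An equivalence query presents a hypothesis. If the hypothesis is correct, the learner has finished. Otherwise it receives an example on which the hypothesis is wrong.

A *DNNF* is a circuit of AND and OR gates over literals and constants in which the subcircuits entering any AND gate have disjoint sets of variables. An *OBDD of width w* reads each variable once, in a fixed order, and has at most w states at each step. OBDDs and read-once branching programs have DNNFs of linear size.

We use three known facts.

**Fact 1** ([4]) If factoring Blum integers, inverting RSA or deciding quadratic residuosity is intractable, then Boolean formulas are not PAC-learnable with queries.

**Fact 2** ([20, 5]) A formula of size s has an equivalent formula of depth O(log s), and an equivalent branching program of width 5 and length polynomial in s.

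**Fact 3** ([12, 6]) Fixing variables of a DNNF, or quantifying them existentially, does not increase its size. For infinitely many n there is a monotone 2-CNF with n variables and O(n) clauses whose DNNFs all have size 2^Ω(n).

## 3. Split programs

**Definition 3** A *split program* is given by a finite set V of constants called values, a subset of V whose members are called items, a table q : V × V → V, a bound N, and a nonempty proper subset A_ℓ of [ℓ] for each 2 ≤ ℓ ≤ N. It consists of the facts of q and the clauses

```
p([X]; X) ←
p([X,Y|Zs]; V) ← split([X,Y|Zs]; L, R),
                 p(L; V1), p(R; V2), q(V1, V2; V)

split([X1,…,Xℓ]; [Xi : i ∈ Aℓ], [Xi : i ∉ Aℓ]) ←     (2 ≤ ℓ ≤ N)
```

Both sublists keep their original order. The inputs are the nonempty lists of at most N items, and p(x) denotes the output on x. The size of the program is N + |V|. It is *balanced* if |A_ℓ| differs from ℓ/2 by at most ℓ/100 + 2 for every ℓ.

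The recursive calls on a list of length ℓ form a binary tree of subsets of [ℓ], which we call the *recursion tree*.

**Example 1** With A_ℓ = {1} we get the usual recursion on head and tail. With A_ℓ = [⌊ℓ/2⌋] the list is cut in the middle. With A_ℓ the set of odd positions it is dealt into two piles.

**Remark:** Split programs are linearly-moded in the sense of [15]. The predicate `split` preserves total size, and neither p nor q increases it. Every recursive call can be submitted as a value query.

All our hard programs use one table. It is built from three operations on {0, 1, ⊥}, each of which returns ⊥ if either argument is ⊥. On bits,

- first(b, c) = b,
- same(b, c) = b if b = c, and ⊥ otherwise,
- imp(b, c) = b → c.

We give these operations the *codes* 1, 2 and 0 respectively.

**Definition 4** The table q₀ has seven values: ⊥ and the pairs (b, r) of a bit and a residue modulo 3. The value ⊥ is absorbing. To combine (b, r) with (c, r′), apply the operation with code r to b and c. The result is ⊥ if this gives ⊥, and (d, r + r′) if it gives a bit d. The items are (0, 1) and (1, 1).

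The residue in p(x) is the length of x modulo 3, so we omit it and write items and outputs as bits. Thus the length of the left sublist selects the operation.

An *operation tree* on m inputs is a binary tree whose internal nodes carry these operations and whose leaves are labelled bijectively by [m]. The following lemma realizes any two operation trees as the two recursive calls of a balanced program.

**Lemma 1** *Let T_L and T_R be operation trees of depth at most h on m_L and m_R inputs, and put m = m_L + m_R. In time polynomial in 2^h one can compute a number N, sets A₂, …, A_{N−1} and a set P ⊆ [N] ∖ [m] with the following property.*

*For every A ⊆ [m] with |A| = m_L, the program with table q₀ and A_N = A ∪ P is balanced. On a list of length N whose first m items are y, it outputs*

$$\mathrm{first}\bigl(T_L(y_A),\ T_R(y_{[m]\setminus A})\bigr).$$

*Proof.* Join the two trees under a root labelled first. Repeatedly replace a shallow leaf t by first(t, dummy), until the tree is complete with K = 2^(h+1) leaves. The dummy bits do not affect its value.

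Assign residues from the root down. The root gets 0, a left child gets the code of its parent's operation, and a right child gets its parent's residue minus its sibling's. Put C = 25K. For 0 ≤ i < K, give the i-th leaf from the left the weight 3(C + i) + r, where r ∈ {0, 1, 2} is its residue. The weight of an internal node is the sum of the weights of its children, and N is the weight of the root. Every weight is congruent to the residue of its node.

The weights at height j increase strictly from left to right and lie in the interval [3·2^j·C, 3·2^j·(C + K)). These intervals are disjoint, so all weights are distinct. Leaves weigh less than 6C and internal nodes at least 6C.

Call the positions after m *padding*. Give each leaf as many positions as its weight: its own input position, if it has one, and padding positions for the rest. Let P be the padding given to the left subtree of the root. For an internal node of weight ℓ, let A_ℓ be the set of ranks of its left child's positions among its own positions. Below the root these ranks do not depend on A, since each of the two sublists has its real positions first, in the order of their labels, followed by its padding.

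For every other ℓ, put A_ℓ = [j], where 1 ≤ j < ℓ, j ≡ 1 (mod 3) and |j − ℓ/2| ≤ 3/2.

On lists shorter than 6C the program uses only first, so it returns the first item. Each real leaf therefore receives its intended bit. At each internal node the residue of the left child selects the intended operation. Finally, a child of a node of weight ℓ differs in weight from ℓ/2 by less than ℓK/(4C) = ℓ/100. ∎

## 4. Hiding a formula in one split

We first give all formulas of a given size the same shape. For a formula φ over x₁, …, x_{n−2}, define φ⁺(x₁, …, x_n) to be φ if (x_{n−1}, x_n) = (0, 1), and 1 otherwise.

**Lemma 2** *For every s there is a power of two M, polynomial in s, with the following property. For each φ of size at most s there are a₁, …, a_M ∈ [n] such that the complete binary tree of implications with leaves x_{a₁}, …, x_{a_M} computes φ⁺.*

*Proof.* By Fact 2, ¬φ has a formula F of depth at most h = O(log s) over implication and the constants 0 and 1, where h ≥ 1. Make F complete of depth h by repeatedly replacing a shallow leaf t by 1 → t. Let G be the complete implication tree of depth h with leaves 1, …, 1, 0. In F → G, write x_{n−1} for 0 and x_n for 1.

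If (x_{n−1}, x_n) = (0, 1), then G is false and the value is φ. Otherwise x_n → x_{n−1} is true. Then so is every node above it on the rightmost path, including the root. ∎

Fix n, M and an integer λ ≥ 1. We describe a layout of the input, then the secret split, and then two operation trees. Only the split depends on a₁, …, a_M.

**The layout.** Each position has a *label* in [n], which names the variable it is meant to hold. Define words of labels by

$$W = 1^\lambda 2^\lambda\cdots n^\lambda,\qquad D_v = 1^\lambda\cdots(v-1)^\lambda\; v^{2\lambda}\;(v+1)^\lambda\cdots n^\lambda .$$

The 2λ positions labelled v in D_v form λ adjacent *pairs*. Let ω be the word 12⋯n, and put

$$z=\omega^n\,1^n2^n\cdots n^n\,\omega^n .$$

Let D(z) be obtained from z by replacing each letter v by D_v. The layout consists of M *segments*, each with the labels Wⁿ D(z) Wⁿ. For x ∈ {0,1}ⁿ, the list enc(x) has the bit x_v at every position labelled v.

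**The split.** Consider the j-th segment and write a = a_j. The following positions go to the left:

- the first n − a of the n copies of W at the front;
- the first a of the n copies of W at the back;
- one member of every pair, chosen by an independent random bit.

All other positions go to the right. We write ρ for the sequence of all the random bits.

Each D_v sends the labels W to the right and v^λ to the left. Hence the labels of the right list form a fixed power of W.

Divide the left list into *blocks* of λ consecutive positions. Each block has a single label. Call a block *tied* if it comes from some D_v. The blocks from the j-th segment have the labels

$$\omega^{2n-a}\;1^n2^n\cdots n^n\;\omega^{n+a}.$$

Divide these blocks into 4n *units* of n blocks each. For every a ∈ [n] the following hold.

1. Units 1, …, n and units 3n, …, 4n have the labels ω.
2. The tied blocks are those of units n − a + 1, …, 4n − a. In particular, all blocks of units n, …, 3n are tied.
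3. Every block of unit 2n has the label a.

**The trees.** We partition the two lists into *groups*, which are defined by ranks alone. In the right list, all positions labelled v form the *master group* of v. In the left list, each segment has the following groups:

- for each v, the union of the v-th blocks of units 1, …, n;
- for each v, the union of the v-th blocks of units 3n, …, 4n;
- each remaining block by itself.

The first block of unit 2n is the *live group* of the segment. By properties 1–3, every group has a single label, every left group contains a tied block, and the live group of segment j has the label a_j.

Both trees begin by combining the members of each group with same. The tree T_R then combines its groups with first. The tree T_L combines the groups of each segment with first, placing the live group leftmost, and then combines the M segments by the complete implication tree. Using subtrees of logarithmic depth throughout, both trees have depth O(log(nMλ)).

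Lemma 1 now gives a balanced program p_{φ,ρ} with table q₀. Its bound N is polynomial in n, s and λ. The number N and the sets A₂, …, A_{N−1} depend only on n, s and λ.

**Example 2** Let n = 2 and λ = 3, so that D₁ has the labels 11 11 11 222. If its three pairs hold 00 00 00, the choice of ρ is invisible. Suppose a learner wants the left block to be 111 while the master group is 0. It must put 01 or 10 into each pair, and just one of the eight choices has the desired effect.

Define the *ideal function* f_φ as follows. On lists shorter than N it agrees with the programs p_{φ,ρ}, which coincide there. On enc(x) followed by any padding it equals φ⁺(x). On all other lists of length N it equals ⊥.

**Lemma 3** *For every ρ, the program p_{φ,ρ} agrees with f_φ on every padded enc(x). For every fixed input y,*

$$\Pr_\rho\bigl[p_{\varphi,\rho}(y)\ne f_\varphi(y)\bigr]\le 2^{1-\lambda}.$$

*Proof.* On enc(x) every group is constant, and the j-th live group holds x_{a_j}. The first claim follows from Lemmas 1 and 2.

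It remains to consider a list y of length N that is not a padded encoding. Call an occurrence of some D_v *mixed* if each of its pairs holds two different bits in y. This notion does not depend on ρ.

Suppose p_{φ,ρ}(y) ≠ ⊥. Since ⊥ is absorbing, every group is constant. If every left group agreed with the master group of its label, then y would be a padded encoding. So some left group disagrees with its master group. That left group contains a tied block, and the occurrence of D_v which supplied the block is mixed.

Thus, if y has no mixed occurrence, the output is ⊥ for every ρ. Otherwise fix one mixed occurrence, independently of ρ. The λ members that its pairs send to the right lie in one master group, so the output is ⊥ unless they are all equal. They are equal for exactly two of the 2^λ choices of the corresponding bits of ρ. ∎

## 5. Lower bounds

**Theorem 1** *The following statements are equivalent.*

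*(a) Balanced split programs with table q₀ are PAC-learnable with queries by a learner that is given every clause except the one for A_N.*

*(b) Balanced split programs with table q₀ are PAC-learnable with queries.*

*(c) Boolean formulas are PAC-learnable with queries.*

*In particular, (a) and (b) are false under any of the assumptions of Fact 1.*

*Proof.* Clearly (b) implies (a).

Assume (c). A balanced program has recursion depth O(log N), and q₀ has constant size. Encode a list by its length and N bits, and encode the output by three bits. Each output bit then has a formula of size polynomial in N. A membership query to that formula takes at most one value query. Learning the three formulas with parameters ε/3 and δ/3 gives (b).

Assume (a), and let φ be an unknown formula of size at most s. Let Q bound the running time of the learner on p_{φ,ρ} with parameters ε and δ/2. Since Q is polynomial in λ and the other parameters, we can choose a polynomially bounded λ with Q·2^(1−λ) ≤ δ/2.

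Give the learner q₀ and A₂, …, A_{N−1}, and run it for at most Q steps. Turn each example of φ into an example of f_φ by appending (0, 1), encoding and padding with zeros. Answer each value query according to f_φ, which takes at most one membership query to φ. This simulation uses neither the a_j nor ρ.

Now choose ρ independently of the simulation. By Lemma 3, all the examples are correct for p_{φ,ρ}, and with probability at least 1 − δ/2 so are all the answers. In that case the simulation coincides with a real run on p_{φ,ρ} that uses the same examples and coins. The real run fails with probability at most δ/2. So with probability at least 1 − δ the hypothesis has error at most ε. Composing it with the encoding gives a hypothesis for φ, which proves (c). ∎

For the next theorem, the *DNNF size* of a hypothesis is the least total size of DNNFs describing, for each output, the lists of length N that receive it. A split program has DNNF size O(N|V|²), whatever its table and splits. To see this, take one OR gate for each node of the recursion tree and each value, ranging over the pairs of values that produce it.

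**Theorem 2** *There is γ > 0 such that the following holds for infinitely many N. Consider a deterministic exact learner, of unlimited computing power, for balanced split programs with table q₀. Suppose it is given every clause except the one for A_N, and its hypotheses have DNNF size at most 2^(N^γ). Then it can be forced to ask at least 2^(N^γ) queries.*

*Proof.* We use an adversary in the manner of Angluin [2]. Let φ be the 2-CNF of Fact 3 on n − 2 variables, and put λ = n. Then N is polynomial in n.

Take a DNNF for the lists of length N on which f_φ is 1. Quantify all positions existentially except one of each label, and fix the last two variables to (0, 1). The result is a DNNF for φ. Hence f_φ has DNNF size 2^Ω(n). For small enough γ, every permitted hypothesis therefore differs from f_φ on some list of length N.

The adversary answers value queries according to f_φ. It answers an equivalence query with an example of f_φ on which the hypothesis is wrong. By Lemma 3, each answer is false for at most a fraction 2^(1−n) of the choices of ρ. After fewer than 2^(n−1) queries, some p_{φ,ρ} is consistent with all the answers, and the learner has not finished. ∎

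The criterion of [15] asks for consistent and conservative guesses, each computed in time polynomial in the sample. Under that criterion we get the following.

**Corollary 1** *Let a consistent learner with polynomial update time conjecture split programs. For infinitely many N, it changes its guess 2^(N^Ω(1)) times on some positive presentation of a balanced program with table q₀ and bound N.*

*Proof.* After t examples the guess has DNNF size polynomial in tN. So for some γ′ > 0 and all t ≤ 2^(N^γ′), the adversary above can supply an example that contradicts the guess. These examples are positive, since ⊥ is an ordinary output. They are all true of some p_{φ,ρ}, and so they extend to a presentation of it. ∎

We now turn to decision diagrams. Here the whole order may be secret, and the construction is simpler.

**Theorem 3** *Consider OBDDs on N variables whose order is unknown to the learner.*

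*(a) If those of width 11 are PAC-learnable with queries, then so are Boolean formulas. Under the assumptions of Fact 1, therefore, neither these OBDDs nor read-once branching programs are PAC-learnable with queries.*

*(b) For infinitely many N, a deterministic exact learner for width 3 whose hypotheses are DNNFs can be forced to ask 2^Ω(√N) queries or to present a hypothesis of size 2^Ω(√N).*

*Proof.* Take a branching program that reads variables in a fixed sequence, with repetitions. If it reads x_v exactly m times, make mλ copies of x_v. Partition them uniformly at random into m groups of size λ, one for each reading.

The OBDD reads the groups in the order of the program. At the first bit of a group it executes the instruction and remembers the bit. If a later bit of the group differs, it enters a rejecting state for good. On inputs where all copies of each variable agree, it computes the original function.

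Fix an input on which the copies of some x_v disagree. It can be accepted only if the copies holding 1 form a union of j groups, for some 0 < j < m. The input determines j, and the probability of this event is

$$\binom{m}{j}\Big/\binom{m\lambda}{j\lambda}\;\le\;\binom{m}{j}^{1-\lambda}\;\le\;2^{1-\lambda}.$$

So the conclusion of Lemma 3 holds, with an ideal function that rejects inconsistent copies.

For (a), start from the width-5 program of Fact 2. Insert idle instructions so that it cycles through all the variables a number of times that depends only on s. The encoding is then independent of the formula, and the OBDD has width at most 5·2 + 1. The simulation in the proof of Theorem 1 applies unchanged.

For (b), read the 2-CNF of Fact 3 clause by clause, with λ = n, so that N = O(n²). Besides the rejecting state, the OBDD needs only the bit of the current group. A clause is tested when the first bit of its second group is read. Hence the width is 3. The ideal function has DNNF size 2^Ω(n), and the adversary in the proof of Theorem 2 applies. ∎

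## 6. Algorithms for learning split programs

In this section the table and the splits are both unknown. We also allow the learner to see only f(x) = o(p(x)), for an unknown map o on V. So the values of the local variables may be hidden.

Suppose first that for each ℓ ≤ N the learner has a family F_ℓ of subsets of [ℓ] that contains all nodes of the recursion tree. We keep an observation table [1, 18] for every candidate set at once, and analyse counterexamples as Rivest and Schapire do [17].

For S ∈ F_ℓ, a *context* is an assignment of items to [ℓ] ∖ S. It *separates* two assignments to S if f differs on the two completed lists. If |S| > 1, we keep a set E_S of contexts and a set R_S of assignments that are pairwise separated by E_S. Each begins with one arbitrary member. If |S| = 1, then R_S consists of all the items.

```
Procedure Infer-split;
repeat
  for each ℓ, choose a binary tree of sets from Fℓ, with root [ℓ],
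    singleton leaves and each internal node the disjoint union of
    its children, that minimizes the largest |R_S| at an internal node;
  for each internal node S with children S1, S2
      and each (u1, u2) in R_S1 × R_S2 do
    if some u in R_S is not separated from u1u2 by E_S
      then put (u1, u2) ↦ u in the table of S
      else add u1u2 to R_S and restart the repeat loop;
  ask an equivalence query for the hypothesis that evaluates these
    tables and outputs f(u) for the u reached at the root;
  if it is correct then stop;
  in the counterexample, replace u1u2 by its table entry u at one
    internal node after another, children before parents;
  at a node S where this changes f, add the current context to E_S
    and add u1u2 to R_S
forever
```

**Theorem 4** *Infer-split learns f exactly, in time polynomial in N, |V| and Σ_ℓ |F_ℓ|. In particular, split programs in which every A_ℓ is an initial segment or the set of odd positions are exactly learnable in polynomial time.*

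*Proof.* The replacements begin with the counterexample x and end with a list u for which f(u) is the output of the hypothesis on x. Since f(u) ≠ f(x), some replacement changes f. Its context separates u₁u₂ from its table entry. The old contexts already separate u₁u₂ from the other members of R_S. So the members of R_S remain pairwise separated.

If S is a node of the true recursion tree, two assignments with the same value under p cannot be separated. Hence |R_S| ≤ |V| at all true nodes. By minimality, the same bound holds at all internal nodes of the chosen tree. Only these sets are enlarged, so each R_S is enlarged at most |V| times. There are therefore at most 1 + |V|·Σ_ℓ |F_ℓ| rounds. Each takes polynomial time, as the tree can be chosen by dynamic programming over F_ℓ.

Finally, cutting or dealing an arithmetic progression gives two arithmetic progressions, and [ℓ] contains at most ℓ³ of these. ∎

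Our second algorithm puts no restriction on the splits. An item e is *neutral* if q(e, v) = q(v, e) = v for all v. Write x|T for the list x with all items outside the positions T replaced by e.

**Lemma 4** *Evaluate any binary tree with a table that has w values and a neutral element. For every list x and all sets of positions U ⊆ S, there is T with U ⊆ T ⊆ S and |T| ≤ 2^(w(|U|+1)) such that x|T and x|S have the same value.*

*Proof.* Take a smallest T between U and S with the right value. Delete the leaves outside T and suppress nodes with one child. By neutrality this does not change the values.

Mark each node with its value and the number of members of U below it. Suppose a node has the same marks as a proper descendant. Then the leaves below the first node but not below the second lie outside U. Removing them from T preserves the value, contrary to minimality. So every path has at most w(|U| + 1) nodes, and the bound follows. ∎

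Let |V| ≤ w, and put b = 2^w and c = 2^(w²(2b+1)). The learner records f on all lists with at most c items different from e. Its hypothesis is the following function, which consults only these records.

```
Function Evaluate(x);
S := all positions of x;
while |S| > b do
  find sets D ⊆ U ⊆ S, with D nonempty and |U| ≤ 2b, such that
    f(x|T) = f(x|(T∖D)) whenever U ⊆ T ⊆ S and |T| ≤ c;
  S := S ∖ D;
Return(f(x|S))
```

**Theorem 5** *Fix w. For split programs with at most w values and a known neutral item, Evaluate computes f exactly, whatever the splits. It uses polynomially many records, obtained by nonadaptive value queries, and runs in polynomial time.*

*Proof.* We first show that D and U exist. Take a lowest node of the recursion tree that contains more than b members of S, and let U be those members. Then |U| ≤ 2b. Apply Lemma 4 to this subtree, with no position required to stay. It gives U′ ⊆ U with |U′| ≤ b and the same value at the node. Then D = U ∖ U′ passes all the tests.

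Next we show that any D and U passing the tests are safe. Use the product table on V × V, whose neutral element is (e, e). Consider the list with entries (x_i, e) for i ∈ D and (x_i, x_i) elsewhere. Lemma 4 gives T with U ⊆ T ⊆ S and |T| ≤ c such that

$$p(x|T)=p(x|S)\quad\text{and}\quad p(x|(T\setminus D))=p(x|(S\setminus D)).$$

This T was tested, so f(x|S) = f(x|(S ∖ D)). Hence f(x|S) = f(x) throughout. There are at most N iterations, and b and c are constants. ∎

**Remark:** The exponent in Theorem 5 is doubly exponential in w. The theorem applies to q₀ once a neutral item is adjoined. So the hard programs of Section 4 become learnable as soon as the learner may leave positions blank.

## 7. Conclusion

Looking up recursive calls is a powerful way to learn a program when the data type determines the calls. It does not extend to arbitrary splitting procedures. A single unknown split into almost equal halves is already as hard to learn as an arbitrary Boolean formula, even when every recursive call is available. An efficient extension of [15] needs a further restriction, and Theorems 4 and 5 give two that suffice for learning with queries.

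The lower bounds carry over to any larger class of programs that contains ours. The algorithms are limited to finite tables and to splitting by position, so they do not cover the partition step of quick-sort. Our hard distributions also give many positions the same item. We do not know whether unknown splits can be learned in polynomial time with queries when the items are drawn independently. Nor do we know a classification of the tables for which they are learnable, comparable to what is known for read-once formulas over various bases [7, 8], or the least width at which Theorem 3(a) holds (see [9] for width two).
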